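\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbb Y}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\risk}{\mathcal E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\nA}[1]{\|#1\|_A}
\newcommand{\est}{\hat\theta_n}
\newcommand{\tth}{\tilde\theta}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]

\title[Neural network change point estimators via the ergodic theorem]{Rate and Limit Distribution of Neural Network Change Point Estimators via the Ergodic Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kirch and Schwaar estimate the time of a change in a non-linear (auto-)regression by maximizing a weighted CUSUM of the scores of a fitted neural network. We give a short proof of their main result: the estimation error is $O_P(1)$ and converges in distribution to the maximizer of a two-sided partial sum process with drift. One sum-of-squares identity excludes all distant candidates at once, and one derivative gives the limit. The only limit theorem used is Birkhoff's, so ergodicity and second moments suffice. We also correct the left-right labels and a sign in the stated limit process, and we allow this process to have ties.
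\end{abstract}

\maketitle

\section{Introduction}

When the dynamics of a time series have changed, the date of the change decides which observations can still be used. A convenient way to estimate this date is to fit a single working model to the whole sample and to look for the peak of the cumulative sums of its scores. The model is fitted only once, and it need not be correct.

For a change of fixed size, the appearance of a two-sided random walk in the limit goes back to \cite{Hinkley}. For independent data see also \cite{Duembgen} and \cite{AHV}, and for linear regression \cite{Bai}. \cite{BWZ} obtain the rate $O_P(1)$ under long-range dependence from maximal inequalities. A recent proof of the rate for the unweighted CUSUM of a multivariate mixing sequence is \cite[Lemma E.1]{MannerOtto}. \cite{Ling} derives a random walk limit in general time series models, for an estimator based on an objective function. Under ergodicity alone, \cite{Ryabko} construct an estimator with error $o(n)$.

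\cite{KT} applied the residuals of a neural network to this problem. \cite{KS}, building also on \cite{Schwaar}, use the full score vector. Their main result consists of the rate and the limit distribution of the resulting estimator (Theorems 3.2 and 3.3 there\footnote{All numbering and all comments refer to the arXiv version of April 2025. We have not compared it with the journal version of 2026.}). Their proof first establishes consistency. It then expands the squared criterion into six terms and bounds these twice, once for the rate and once for the limit. The bounds rest on a central limit theorem for the network weights, a moment inequality for mixing sequences and H\'ajek--R\'enyi inequalities.

We prove the same result, for the same estimators and under weaker assumptions, with none of these tools. Suppose that a candidate $k$ before the change point $m$ does at least as well as $m$. Let $a$, $b$ and $c$ be the averages of the fitted scores over $(0,k]$, $(k,m]$ and $(0,m]$. A short computation gives
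\[
 \nA{b}^2\le \nA{a-b}\,\nA{c-b},
\]
whichever of the weight functions is used. If $m-k$ is large, then $b$ and $c$ are close to the same non-zero mean while $a$ stays bounded, and the inequality fails. This gives the rate, with no preliminary consistency step for the change point and no separate treatment of the ends of the sample. The finitely many remaining candidates are compared by the mean value theorem.

The ingredients are classical. The computation is a form of the two-sample analysis of variance identity, and sum-of-squares comparisons with the true break are familiar from least squares estimation \citep{Bai}. Strong laws for sums running forwards and backwards from the change have been used before, for instance by \cite{Ling}. The uniform ergodic theorem, which we reprove, is due to \cite{Rao}, and describing a limit by a set of maximizers follows \cite{Ferger}. Our contribution is the observation that the inequality above reduces the whole problem to averages.

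Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} gives two examples which explain why our statement of the limit differs from the printed one. All proofs are in the attachment.

\section{Modeling with neural networks}\label{sec:model}

\subsection{Model}
For the two regimes $z=1,2$ let $Z_t^{(z)}=(X_t^{(z)},\Y_t^{(z)})$, $t\in\Z$. Here $X_t^{(z)}$ is the real response, and $\Y_t^{(z)}\in\R^{p+d}$ consists of $p$ lagged responses and $d$ exogenous regressors. We observe
\[
 Z_1^{(1)},\dots,Z_m^{(1)},Z_{m+1}^{(2)},\dots,Z_n^{(2)},
 \qquad m=\lfloor\lambda n\rfloor,\quad 0<\lambda<1 .
\]
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} The process $\{(Z_t^{(1)},Z_t^{(2)})\}$ is strictly stationary. For $z=1,2$ the process $\{Z_t^{(z)}\}$ is ergodic and $\E|Z_0^{(z)}|^2<\infty$.
\end{enumerate}
It is convenient to count time from the change.
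\begin{enumerate}[label=\textbf{N.\arabic*}]
\item\label{N1} Put $Z_t=Z_t^{(1)}$ for $t\le0$ and $Z_t=Z_t^{(2)}$ for $t>0$. From now on the $i$-th observation is $Z_{i-m}$, $i=1,\dots,n$.
\end{enumerate}
By stationarity this does not alter the law of the sample for any $n$. All samples are now windows of one fixed sequence, and almost sure statements refer to this version.

\subsection{The fitted network and its scores}
The working model is a network with $h\ge0$ hidden neurons,
\[
 f(y,\theta)=\nu_0+\sum_{i=1}^h\nu_i\,\psi(\alpha_i\T y+\beta_i),
\]
whose weights $\theta$ range over a compact set $\Theta\subset\R^r$, $r=(p+d+2)h+1$. The loss and the score are
\[
 \ell((x,y),\theta)=(x-f(y,\theta))^2,\qquad
 q((x,y),\theta)=\nabla_\theta f(y,\theta)\,(x-f(y,\theta)).
\]
Let $\est$ be a measurable minimizer of $Q_n(\theta)=\sum_{i=1}^n\ell(Z_{i-m},\theta)$ over $\Theta$.
\begin{enumerate}[label=\textbf{A.\arabic*},start=2]
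\item\label{A2} The function $\psi$ is bounded and has a bounded continuous derivative.
\item\label{A3} The risk $\risk(\theta)=\lambda\E\ell(Z_1^{(1)},\theta)+(1-\lambda)\E\ell(Z_1^{(2)},\theta)$ has a unique minimizer $\tth$ over $\Theta$, and $\tth$ is an interior point.
\end{enumerate}
We write
\[
 S_k=\sum_{i=1}^k q(Z_{i-m},\est),\qquad \mu_z=\E q(Z_0^{(z)},\tth),
\]
and denote the averages of the fitted scores on the two sides of the change by
\[
 \bar q^{(1)}_{n,j}=\frac1j\sum_{t=1-j}^{0}q(Z_t,\est),\qquad
 \bar q^{(2)}_{n,j}=\frac1j\sum_{t=1}^{j}q(Z_t,\est),\qquad j\ge1 .
\]
No rate of convergence for $\est$ will be needed, only the following facts.

\begin{Proposition}\label{prop:fit}
Under \ref{A1}--\ref{A3}, almost surely:
\begin{enumerate}[label=\alph*)]
\item $\est\to\tth$, and $S_n=0$ for all large $n$;
\item $\bar q^{(z)}_{n,j}\to\mu_z$ as $\min(n,j)\to\infty$, for $z=1,2$.
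\end{enumerate}
Moreover, with $\D=\mu_1-\mu_2$,
\begin{equation}\label{eq:D}
 \mu_1=(1-\lambda)\D,\qquad \mu_2=-\lambda\D .
\end{equation}
\end{Proposition}

\section{Change point estimation}\label{sec:results}

\subsection{Rate of convergence}
Fix $0\le\gamma\le1/2$ and $0\le\eta<\min(\lambda,1-\lambda)$. The estimator $\hat m=\hat m(\eta,\gamma;A)$ is any measurable maximizer over $1\le k<n$ of
\begin{equation}\label{eq:criterion}
 w(k/n)\,\nA{S_k},\qquad w(u)=\mathbf 1_{\{\eta<u<1-\eta\}}\,(u(1-u))^{-\gamma},
\end{equation}
where $\nA{v}^2=v\T Av$. The change has to be visible in this seminorm.
\begin{enumerate}[label=\textbf{A.\arabic*},start=4]
\item\label{A4} The matrix $A$ is symmetric and positive semi-definite, and $\nA{\mu_1}>0$.
\end{enumerate}
By \eqref{eq:D}, $\nA{\mu_2}$ and $\nA{\D}$ are then positive too.

The assumptions of \cite{KS} imply ours. Their regimes are independent, stationary and $\alpha$-mixing, hence ergodic, and have at least three moments. As in their proofs, we read these conditions as applying to responses and regressors jointly. Their smooth sigmoid satisfies \ref{A2}, and \ref{A3} and \ref{A4} are their A.5, A.7 and A.8. We do not need their mixing rate or their positive definite Hessian.\footnote{They also list deterministic exogenous regressors $\mathbb V_t$, but this adds no case to their theorems. If $h,d\ge1$, their risk, which is defined at time $1$, then depends on the exogenous weights $\alpha_1'$ and the bias $\beta_1$ of the first neuron only through $(\alpha_1')\T\mathbb V_1+\beta_1$. So it has no unique interior minimizer. If $h=0$ or $d=0$, these regressors do not enter the estimator.}

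\begin{Theorem}\label{thm:rate}
Under \ref{A1}--\ref{A4} we have $\hat m-m=O_P(1)$.
\end{Theorem}

Consistency now comes as a consequence of the rate.

\begin{Corollary}\label{cor}
Under \ref{A1}--\ref{A4} we have $\hat m/n\to\lambda$ in probability. If the smallest maximizer is always chosen, then $P(\hat m(\eta,\gamma;A)=\hat m(0,\gamma;A))\to1$.
\end{Corollary}

\subsection{Asymptotic distribution}
Let $\xi_t^{(z)}=q(Z_t^{(z)},\tth)-\mu_z$. For $s\in\Z$ define $L_s=W_s-|s|\,g(s)\nA{\D}^2$, where $W_0=g(0)=0$ and
\begin{align*}
 W_s&=-\D\T A\sum_{t=s+1}^{0}\xi_t^{(1)}, & g(s)&=(1-\gamma)(1-\lambda)+\gamma\lambda &&\text{for }s<0,\\
 W_s&=\D\T A\sum_{t=1}^{s}\xi_t^{(2)}, & g(s)&=\gamma(1-\lambda)+(1-\gamma)\lambda &&\text{for }s>0.
\end{align*}

\begin{Theorem}\label{thm:limit}
Under \ref{A1}--\ref{A4} the set $\M$ of maximizers of $\{L_s:s\in\Z\}$ is almost surely finite and non-empty, and in the version \ref{N1}
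\[
 P(\hat m-m\in\M)\to1 .
\]
In particular, whenever the maximizer is almost surely unique,
\begin{equation}\label{eq:limit}
 \hat m-m\overset{d}{\longrightarrow}\operatorname*{arg\,max}_{s\in\Z}\big\{W_s-|s|\,g(s)\nA{\D}^2\big\}.
\end{equation}
\end{Theorem}

Assertion \eqref{eq:limit} is Theorem 3.3 of \cite{KS}, with the same $\D$ and $g$, and with two corrections to $W_s$. The statement there has $\xi^{(2)}$ on the left and $\xi^{(1)}$ on the right, although its proof assigns them as we do. It also lacks the minus sign for $s<0$, without which it is false (Section~\ref{sec:sign}). Its left sum runs from $s$ to $-1$, which makes no difference in law for independent regimes.

Uniqueness is needed for the right side of \eqref{eq:limit} to be defined. Kirch and Schwaar assume that the summands are continuous random variables. For general mixing errors this does not exclude ties (Section~\ref{sec:ties}), which is why we state the theorem for the set $\M$. It does exclude them in the usual models.

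\begin{Proposition}\label{prop:unique}
Assume \ref{A1}--\ref{A4}, and let $\D\T A\xi_0^{(z)}$ have no atoms for $z=1,2$. Then $\M$ is almost surely a single point in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item The $Z_t$, $t\in\Z$, are independent.
\item $X_t^{(z)}=G_z(\Y_t^{(z)})+e_t^{(z)}$ with arbitrary measurable functions $G_z$, where $e_t^{(z)}$ has no atoms and is independent of $\sigma(\Y_t^{(z)};\,Z_u^{(1)},Z_u^{(2)},\,u<t)$.
\end{enumerate}
\end{Proposition}

\section{Examples}\label{sec:examples}

Both examples concern a change in the mean, which is the case $h=0$, and both satisfy the assumptions of \cite{KS}. Take $\Theta=[-1,2]$, $A=1$, $\lambda=1/2$ and $\eta=\gamma=0$. Let $X_t^{(1)}=1+e_t^{(1)}$ and $X_t^{(2)}=e_t^{(2)}$, with two independent copies of a centered noise $\{e_t\}$. Then $\tth=1/2$, $\D=1$, $\xi_t^{(z)}=e_t^{(z)}$ and $g(s)=1/2$ for $s\ne0$.

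\subsection{The sign on the left}\label{sec:sign}
Let $e_t=(1-E_t)/2$ with independent standard exponential $E_t$. Without the minus sign in $W_s$, every step of the limit process away from the origin would have the form $e_t-1/2=-E_t/2<0$. This would give $P(\hat m=m)\to1$. In fact $L_{-1}=E_0^{(1)}/2-1$ is positive with probability $\exp(-2)$, so Theorem~\ref{thm:limit} gives $\limsup P(\hat m=m)\le1-\exp(-2)$.

\subsection{Ties under dependence}\label{sec:ties}
Let $e_t=R_t+C_t-C_{t-1}$, where the three sequences $\{R_t\}$, $\{C_{2t}\}$ and $\{C_{2t+1}\}$ are independent. The $R_t$ are i.i.d.\ and uniform on $\{-1/2,1/2\}$. The other two sequences are stationary Markov chains which keep their value with probability $1/2$ and otherwise draw a new one uniformly from $(0,1)$. This noise is stationary, bounded and geometrically mixing, and $e_t$ has a density. With positive probability,
\[
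 R_0^{(1)}=R_1^{(2)}=R_2^{(2)}=-R_3^{(2)}=\tfrac12,\qquad C_1^{(2)}<C_0^{(2)}=C_2^{(2)} .
\]
The $C_t$ telescope, so on this event $L_0=L_2=0$ and all other $L_s$ are negative. Thus $\M=\{0,2\}$.

\section{Conclusion}
For a change of fixed size, the rate and the limit law of the score CUSUM estimator follow from the convergence of averages. The network enters the proofs only through the continuity of its loss and score and their integrable envelopes. Finer tools remain necessary for the null distribution of the associated test, which we have not considered.

\part*{Attachment}

\section{Proofs}

We use Birkhoff's ergodic theorem in the following form. If $\{V_t:t\in\Z\}$ is stationary and ergodic and $\E|\phi(V_0)|<\infty$, then the forward averages $j^{-1}\sum_{t=1}^j\phi(V_t)$ and the backward averages $j^{-1}\sum_{t=1-j}^0\phi(V_t)$ converge almost surely to $\E\phi(V_0)$.

\subsection{Proofs of Section \ref{sec:model}: the fitted network}
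The arguments in this subsection are standard.

\begin{Lemma}[\cite{Rao}]\label{lem:ulln}
Let $\{V_t\}$ be stationary and ergodic, and let $\phi(v,\theta)$ be continuous with $\E\sup_{\theta\in\Theta}|\phi(V_0,\theta)|<\infty$. Then $\E\phi(V_0,\theta)$ is continuous in $\theta$, and almost surely the forward and backward averages of $\phi(V_t,\theta)$ converge to it uniformly on $\Theta$.
\end{Lemma}

\begin{proof}
Let $\omega_\delta(v)=\sup_{|\theta-\theta'|\le\delta}|\phi(v,\theta)-\phi(v,\theta')|$. By compactness and dominated convergence, $\E\omega_\delta(V_0)\to0$ as $\delta\to0$. This gives the continuity. Apply Birkhoff's theorem to $\omega_\delta$, and to $\phi(\cdot,\theta)$ for each $\theta$ in a finite $\delta$-net of $\Theta$. The limit superior of the uniform error is then almost surely at most $2\E\omega_\delta(V_0)$. Let $\delta\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fit}]
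By \ref{A2}, $f$ is bounded and $|\nabla_\theta f(y,\theta)|\le C(1+|y|)$ on $\Theta$. So $\ell$ and $|q|$ are at most $C'(1+x^2+|y|^2)$, and Lemma~\ref{lem:ulln} applies to $\ell$ and $q$ in both regimes.

Splitting $Q_n$ at the change shows that $Q_n/n\to\risk$ uniformly, almost surely. Since $\risk(\est)\le\risk(\tth)+2\sup_\Theta|Q_n/n-\risk|$, every limit point of $\est$ minimizes $\risk$. Hence $\est\to\tth$. For large $n$ the minimizer $\est$ is therefore interior, and $S_n=-\frac12\nabla Q_n(\est)=0$. This proves a).

Part b) follows from $\est\to\tth$ and the uniform convergence of the averages of $q$ to a continuous limit. Finally, letting $n\to\infty$ in
\[
 0=\frac{S_n}{n}=\frac mn\,\bar q^{(1)}_{n,m}+\frac{n-m}{n}\,\bar q^{(2)}_{n,n-m}
\]
gives $\lambda\mu_1+(1-\lambda)\mu_2=0$, which is \eqref{eq:D}.
\end{proof}

\subsection{Proofs of Section \ref{sec:results}: the change point estimator}

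\subsubsection{A preliminary inequality}

\begin{Lemma}\label{lem:key}
Let $1\le k<m<n$ be any integers with $w(m/n)>0$, and let $S_k,S_m\in\R^r$ be any vectors with $w(k/n)\nA{S_k}\ge w(m/n)\nA{S_m}$. Then
\[
 a=\frac{S_k}{k},\qquad b=\frac{S_m-S_k}{m-k},\qquad c=\frac{S_m}{m}
\]
satisfy $\nA{b}^2\le\nA{a-b}\,\nA{c-b}$.
\end{Lemma}

\begin{proof}
Since $n-k>n-m$ and $0\le\gamma\le1/2$, we have $w(k/n)/w(m/n)\le(m/k)^{1/2}$. The hypothesis thus gives $k\nA{a}^2\ge m\nA{c}^2$. Put $v=a-b$, so that $c-b=\frac km v$. When the squares are expanded the cross terms cancel:
\[
 0\le k\nA{b+v}^2-m\nA{b+\tfrac km v}^2=(m-k)\Big(\tfrac km\nA{v}^2-\nA{b}^2\Big).
\]
It remains to note that $\frac km\nA{v}^2=\nA{a-b}\nA{c-b}$.
\end{proof}

\subsubsection{Main results}
Throughout, $n$ is so large that $\eta<m/n<1-\eta$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
It suffices to show that $P(|\hat m-m|\ge K_n)\to0$ for every sequence of positive integers $K_n\to\infty$. Put
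\[
 \delta_n=\sup_{j\ge K_n}\nA{\bar q^{(1)}_{n,j}-\mu_1},\qquad
 B_n=\max_{1\le k\le m}\nA{S_k/k-\mu_1}.
\]
By Proposition~\ref{prop:fit} b), $\delta_n\to0$ almost surely. With the integrable envelope $H=\sup_{\theta\in\Theta}\nA{q(\cdot,\theta)-\mu_1}$ we have
\[
 B_n\le\sup_{k\ge1}\frac1k\sum_{i=1}^kH(Z^{(1)}_{i-m}).
\]
The right side is almost surely finite by Birkhoff's theorem, and its law does not depend on $n$. Hence $B_n=O_P(1)$.

On the event $\{\hat m\le m-K_n\}$ apply Lemma~\ref{lem:key} with $k=\hat m$. Both $b=\bar q^{(1)}_{n,m-k}$ and $c=\bar q^{(1)}_{n,m}$ are within $\delta_n$ of $\mu_1$, and $a$ is within $B_n$ of $\mu_1$. So on this event
\[
 \nA{\mu_1}\le\delta_n+\nA{b}\le\delta_n+\sqrt{2\delta_n(B_n+\delta_n)} .
\]
The left side is a positive constant and the right side is $o_P(1)$. Therefore $P(\hat m\le m-K_n)\to0$.

For the other side read the sample backwards. With probability tending to one $S_n=0$, and then the sum $S_k'$ of the last $k$ fitted scores equals $-S_{n-k}$. As $w(u)=w(1-u)$, the index $n-\hat m$ maximizes $w(k/n)\nA{S'_k}$. The argument above applies with $S'_k$, $n-m$, $\bar q^{(2)}$, $\mu_2$ in place of $S_k$, $m$, $\bar q^{(1)}$, $\mu_1$, and with backward averages of the second regime in the bound for $B_n$. It gives $P(\hat m\ge m+K_n)\to0$.
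\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By Birkhoff's theorem $W_s/|s|\to0$ almost surely as $|s|\to\infty$. Since $g(\pm1)>0$ and $\nA{\D}>0$, it follows that $L_s\to-\infty$. So $\M$ is finite and non-empty.

Work on the almost sure event where this and Proposition~\ref{prop:fit} hold, and fix $s\in\Z$. The points $x_{n,s}=(m+s,S_{m+s})/n$ satisfy
\[
 x_{n,0}\to x=(\lambda,\lambda(1-\lambda)\D),\qquad n(x_{n,s}-x_{n,0})\to(s,U_s),
\]
where $U_s=\sum_{t=1}^sq(Z_t,\tth)$ for $s\ge0$ and $U_s=-\sum_{t=s+1}^0q(Z_t,\tth)$ for $s<0$. The first limit comes from $S_m=m\bar q^{(1)}_{n,m}$ and \eqref{eq:D}, and the second from $\est\to\tth$.

For large $n$ the logarithm of the criterion \eqref{eq:criterion} at $k=m+s$ is $F(x_{n,s})$, where
\[
 F(u,v)=\log\nA{v}-\gamma\log(u(1-u)).
\]
This function is continuously differentiable near $x$. With $\rho=\lambda(1-\lambda)\nA{\D}^2>0$, its gradient at $x$ is $\rho^{-1}\big(-\gamma(1-2\lambda)\nA{\D}^2,\;A\D\big)$. The mean value theorem gives
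\begin{equation}\label{eq:local}
 n\rho\,\big(F(x_{n,s})-F(x_{n,0})\big)\to\D\T AU_s-\gamma(1-2\lambda)\,s\,\nA{\D}^2=L_s .
\end{equation}
For the last equality, note that by \eqref{eq:D} the term $\D\T AU_s$ equals $W_s-\lambda s\nA{\D}^2$ for $s>0$ and $W_s-(1-\lambda)|s|\nA{\D}^2$ for $s<0$. Also $g(1)=\lambda+\gamma(1-2\lambda)$ and $g(-1)=1-\lambda-\gamma(1-2\lambda)$.

If $s\notin\M$, choose $s^*\in\M$. By \eqref{eq:local} the criterion is eventually larger at $m+s^*$ than at $m+s$, so eventually $\hat m-m\ne s$. By dominated convergence, $P(\hat m-m=s,\ s\notin\M)\to0$ for each $s$. Summing over $|s|\le K$ gives
\[
 \limsup_{n\to\infty}P(\hat m-m\notin\M)\le\limsup_{n\to\infty}P(|\hat m-m|>K).
\]
By Theorem~\ref{thm:rate} the right side tends to $0$ as $K\to\infty$. If $\M$ is a single point, then $\hat m-m$ equals this point with probability tending to one, which proves \eqref{eq:limit}.
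\end{proof}

\subsubsection{Complements}

\begin{proof}[Proof of Corollary \ref{cor}]
The first claim is immediate from Theorem~\ref{thm:rate}. In particular $\eta<\hat m(0,\gamma;A)/n<1-\eta$ with probability tending to one. On this event trimming leaves the criterion unchanged at $\hat m(0,\gamma;A)$ and increases it nowhere. So the smallest maximizers agree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
Put $\zeta_t=\D\T A\xi_t^{(z)}$, with $z=1$ for $t\le0$ and $z=2$ for $t>0$. For $s<t$ the difference $L_t-L_s$ is $\zeta_t$ plus a function of $(Z_u)_{u<t}$. In case a), independence gives $P(L_t=L_s)=0$.

In case b), condition on $\Y_t^{(z)}$ and $(Z_u)_{u<t}$. Then $L_t-L_s$ is an affine function of $e_t^{(z)}$ with slope $\D\T A\nabla_\theta f(\Y_t^{(z)},\tth)$. This slope is almost surely non-zero, because wherever it vanishes the atomless variable $\zeta_t$ takes the value $-\D\T A\mu_z$. So again $P(L_t=L_s)=0$. A union over the countably many pairs $s<t$ finishes the proof.
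\end{proof}

\begin{thebibliography}{99}

\bibitem[Antoch et al.(1995)]{AHV}
Antoch, J., Hu\v{s}kov\'a, M., and Veraverbeke, N. (1995).
Change-point problem and bootstrap.
\emph{J. Nonparametr. Statist.}, 5:123--144.

\bibitem[Bai(1997)]{Bai}
Bai, J. (1997).
Estimation of a change point in multiple regression models.
\emph{Rev. Econ. Statist.}, 79:551--563.

\bibitem[Ben Hariz et al.(2007)]{BWZ}
Ben Hariz, S., Wylie, J. J., and Zhang, Q. (2007).
Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences.
\emph{Ann. Statist.}, 35:1802--1826.

\bibitem[D\"umbgen(1991)]{Duembgen}
D\"umbgen, L. (1991).
The asymptotic behavior of some nonparametric change-point estimators.
\emph{Ann. Statist.}, 19:1471--1495.

\bibitem[Ferger(2004)]{Ferger}
Ferger, D. (2004).
A continuous mapping theorem for the argmax-functional in the non-unique case.
\emph{Statist. Neerlandica}, 58:83--96.

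\bibitem[Hinkley(1970)]{Hinkley}
Hinkley, D. V. (1970).
Inference about the change-point in a sequence of random variables.
\emph{Biometrika}, 57:1--17.

\bibitem[Kirch and Schwaar(2025)]{KS}
Kirch, C. and Schwaar, S. (2025).
Estimation of change points for non-linear (auto-)regressive processes using neural network functions.
arXiv:2504.08956.

\bibitem[Kirch and Tadjuidje Kamgaing(2012)]{KT}
Kirch, C. and Tadjuidje Kamgaing, J. (2012).
Testing for parameter stability in nonlinear autoregressive models.
\emph{J. Time Ser. Anal.}, 33:365--385.

\bibitem[Ling(2016)]{Ling}
Ling, S. (2016).
Estimation of change-points in linear and nonlinear time series models.
\emph{Econometric Theory}, 32:402--430.

\bibitem[Manner and Otto(2026)]{MannerOtto}
Manner, H. and Otto, S. (2026).
CUSUM tests of common-break models.
arXiv:2612.24098.

\bibitem[Ranga Rao(1962)]{Rao}
Ranga Rao, R. (1962).
Relations between weak and uniform convergence of measures with applications.
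\emph{Ann. Math. Statist.}, 33:659--680.

\bibitem[Ryabko and Ryabko(2008)]{Ryabko}
Ryabko, D. and Ryabko, B. (2008).
Nonparametric statistical inference for ergodic processes.
arXiv:0804.0510.

\bibitem[Schwaar(2016)]{Schwaar}
Schwaar, S. (2016).
\emph{Asymptotics for change-point tests and change-point estimators}.
PhD thesis, Technische Universit\"at Kaiserslautern.

\end{thebibliography}

\end{document}
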